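# Best Arm Identification with Minimal Regret at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Tan and Jin showed that identifying the best arm with error probability $\delta$ costs expected regret $\mathrm I^*\log(1/\delta)$ as $\delta\to0$ on a fixed instance, where $\mathrm I^*$ is the Lai–Robbins constant. We study this problem at every confidence level and for any number $K$ of arms. For arm $i$, the factor $\log(1/\delta)$ must be replaced by $\log(1/\delta+p_i/q_i)$, where $p_i$ is the arm's share of the regret and $q_i$ is its share of the samples. We prove upper and lower bounds with matching leading constants, up to iterated-logarithmic terms. The upper bound is attained by an algorithm that also meets the optimal gap-entropy bound on the sample complexity. It follows that the optimal worst-case ratio of regret to $\mathrm I^*$ is asymptotically $\log(K+1/\delta)$ when the gaps are at least of order $1/K$. We also show that the almost instance-wise optimality recently proved for sample complexity fails for regret, by a factor of order $\log K$.

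## 1. Introduction

Most work on stochastic multi-armed bandits pursues one of two goals. *Regret minimization* limits the reward lost during an experiment of given length (Lai and Robbins, 1985). Fixed-confidence *best arm identification* (BAI) limits the length of an experiment that must name the best arm with probability at least $1-\delta$ (Garivier and Kaufmann, 2016).

Yang, Tan and Jin (2026) asked how little regret suffices for BAI. They found that the answer is $\mathrm I^*\log(1/\delta)$ when the instance is fixed and $\delta\to0$. They left open the non-asymptotic regret, the worst-case regret, and the reason why the same constant $\mathrm I^*$ governs regret minimization.

The limit $\delta\to0$ hides a cost. Consider a clinical trial with two nearly equivalent treatments and many apparently poor ones. Separating the two leaders takes many patients. If a discarded treatment is in fact the best, all these patients receive inferior care. The discarded treatments must therefore be tested to a standard set by the *length of the trial*, which can be far stricter than $\delta$.

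We quantify this cost. Let $\Delta_i$ be the gap of arm $i$, let $d_i$ be its divergence from the best arm, and put $H=\sum_i1/d_i$. The minimal regret is governed by

$$
\Phi=\sum_{i>1}\frac{\Delta_i}{d_i}\log\Big(\frac1\delta+\frac{\Delta_iH}{\mathrm I^*}\Big).\tag{1}
$$

**Main contributions.**

(i) In Section 3 we show that an algorithm can improve on $\Phi$ only by incurring much larger regret on neighbouring instances. We also prove that no algorithm is instance-optimal for regret, even after averaging over labels and allowing the usual two-armed additive term.

(ii) In Sections 4 and 5 we design and analyze the Audited KL-UCB algorithm. It attains $\Phi$ with a leading constant arbitrarily close to one, while meeting the gap-entropy bound on the number of samples. This yields an instance-wise characterization of the minimal regret and a sharp worst-case result.

(iii) In Section 6 we explain why $\mathrm I^*$ appears in both classical problems, and why regret and sample complexity behave differently at moderate confidence.

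**Related work.** Degenne et al. (2019) gave high-probability guarantees for regret and stopping time together. Qin and Russo (2024) determined the asymptotic frontier between regret and experiment length in a large-population model, and Kanarios et al. (2024) studied BAI with positive sampling costs. The optimality results in the last two works fix the instance before taking a limit.

For sample complexity, Chen and Li (2016) conjectured a characterization at every confidence level in terms of *gap entropy*. After progress by Chen, Li and Qiao (2017), it was proved by Aronow, Kallus and Lopatto (2026) and by Yao, Zhao and Zhou (2026). Our bound on the sample complexity is theirs. We give it a new proof and attain it together with optimal regret.

Our lower bound adapts the argument of Lai and Robbins (1985), in the finite-time form of Garivier, Ménard and Stoltz (2019) and Lattimore (2018), to a horizon forced by the identification task. The idea of letting an arm's confidence level depend on the other arms' counts comes from Lattimore (2018). The allocation of error probability in proportion to sampling cost comes from Chen and Li (2016) and Chen, Li and Qiao (2017). The separation of exploration from verification follows Karnin (2016).

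## 2. Problem Setup and Preliminaries

**Multi-armed bandits.** There are $K\ge2$ arms. Their rewards come from a known regular one-parameter exponential family whose variances are at most $V$ and whose means form an open interval $I$. An instance is a vector $\mu\in I^K$ with a unique largest entry. In the analysis the best arm is called arm 1. Write $\mathrm{kl}(x,z)$ for the divergence between the distributions with means $x$ and $z$, and set
$$\Delta_i=\mu_1-\mu_i,\qquad g=\min_{i>1}\Delta_i,\qquad d_i=\mathrm{kl}(\mu_i,\mu_1).$$

**Best arm identification with minimal regret.** An algorithm is *$\delta$-PAC* if, on every instance, it stops almost surely and errs with probability at most $\delta$. If it pulls arm $i$ a total of $\tau_i$ times, its sample complexity is $\tau=\sum_i\tau_i$ and its regret is $R=\sum_i\Delta_i\tau_i$. Throughout, $\delta\le1/10$ and $L=\log(1/\delta)$.

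**Hardness parameters.** With sums over $i>1$, define
$$
\mathrm I^*=\sum_i\frac{\Delta_i}{d_i},\quad H=\sum_i\frac1{d_i},\quad p_i=\frac{\Delta_i}{d_i\mathrm I^*},\quad q_i=\frac1{d_iH},\quad D=\sum_ip_i\log\frac{p_i}{q_i}.
$$
We call $D$ the *gap divergence*. The ratio $x_i=p_i/q_i=\Delta_iH/\mathrm I^*$ is the one in (1). Lemma 7 shows that $\Phi$ has order $\mathrm I^*(L+D)$.

For $s\in\mathbb Z$, let $G_s=\{i:2^{-s-1}<\Delta_i\le2^{-s}\}$ and $Q_s=\sum_{i\in G_s}q_i$. The gap entropy is $\mathrm{Ent}=\sum_sQ_s\log(1/Q_s)$. With $\ell(x)=\log\log(e^e+1/x)$, the gap-entropy bound on the sample complexity is
$$
S=H(L+\mathrm{Ent})+\ell(g)/g^2 .
$$
We call its last term the *two-armed term*. It goes back to Farrell (1964).

**Other notation.** Fix a compact interval $J\subset I$ of positive length $|J|$. The positive constants $c,C$ depend only on the family and $J$. For $\eta\in(0,1/10]$, the symbol $C_\eta$ denotes $C$ times a fixed power of $1/\eta$. No constant depends on $K$, $\delta$ or $\mu\in J^K$.

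## 3. Lower Bound

For $i>1$, let $\lambda^{i,\eta}$ be the instance obtained from $\mu$ by raising the mean of arm $i$ to $\mu_1+\eta\Delta_i$.

**Theorem 1 (Lower bound).** *Let $\eta\le1/10$, and suppose that $\mu$ and all $\lambda^{i,\eta}$ lie in $J^K$. Let $B\ge\mathrm I^*$. If a $\delta$-PAC algorithm has expected regret at most $B$ on every $\lambda^{i,\eta}$, then*
$$
\mathbb E_\mu R\ \ge\ (1-4\delta-C\eta)\,\Phi-\mathrm I^*\log\frac{CB}{\eta^4\,\mathrm I^*}.
$$

Since $B$ enters through a logarithm, a very weak guarantee on the neighbours forces the full regret $\Phi$ on $\mu$. This guarantee plays the role of consistency in the Lai–Robbins bound. The next result shows that some such condition is necessary.

**Theorem 2 (Impossibility result).** *Consider unit-variance Gaussian arms and a fixed $\delta\le1/10$, and let $K\to\infty$. Put*
$$\mu=(\tfrac12,\ \tfrac12-K^{-3/4},\ 0,\dots,0),$$
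*and obtain $\lambda$ by replacing one zero with $1$.*

*(a) For each of $\mu$ and $\lambda$, some $\delta$-PAC algorithm has expected regret $O(K)$ on all its relabelings.*

*(b) Every $\delta$-PAC algorithm has expected regret $\Omega(K\log K)$, averaged over relabelings, on at least one of $\mu$ and $\lambda$.*

On both instances $\ell(g)/g=o(K)$, so the regret version of the two-armed term cannot account for the loss.

**Proof sketch.** Under $\mu$, a correct algorithm usually runs for at least order $H$ steps. If it behaves in the same way under $\lambda^{i,\eta}$, it loses order $\Delta_iH$. That event must therefore have probability at most about $B/(\Delta_iH)$ under $\lambda^{i,\eta}$. Distinguishing the two instances this reliably takes about $d_i^{-1}\log(\Delta_iH/B)$ pulls of arm $i$. The proofs are in Appendix B.

## 4. The Audited KL-UCB Algorithm

The algorithm interleaves three activities. An *explorer* plays with low regret and never stops considering any arm. A *benchmark* turns the explorer's choices into a lower confidence bound $y$ on the best mean. An *auditor* goes through the arms in a fixed order, keeps two of them *open* at a time, and eliminates those it can certify to lie below $y$.

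Fix $\eta\in(0,1/10]$, and set $M=\lceil\eta^{-4}\rceil$ and $b=15\log(1/\eta)$. Let
$$\mathcal N=\{\lceil(1+\eta)^r\rceil:r=0,1,\dots\}.$$
Write $r(n)\ge1$ for the position of $n$ in $\mathcal N$, and $\langle N\rangle$ for the largest element of $\mathcal N$ not exceeding $N$. With $\mathrm{kl}^+(x,z)=\mathrm{kl}(x,z)\mathbf 1\{x<z\}$, the KL-UCB bound (Cappé et al., 2013) is
$$U(x,n,\beta)=\sup\{z\in I:n\,\mathrm{kl}^+(x,z)\le\beta\}.$$

All pulls except benchmark pulls are *recorded*. Let $N_i$ be the current number of recorded pulls of arm $i$, and let $t=\sum_iN_i$. Let $\bar X_i(k,n)$ be the average of the recorded rewards of arm $i$ numbered $k+1,\dots,n$. Let $m_i(k)$ be the rank of arm $i$ in the order in which arms reached $k$ recorded pulls, with $m_i(0)=m_i(1)$. For $n=\langle N_i\rangle$ and $k=\lfloor\eta n\rfloor$, define
$$
U_i^{\rm exp}=U\Big(\bar X_i(k,n),\ n-k,\ b+(1+\eta)\log^+\frac{t}{m_i(k)\,n}\Big),
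$$
$$
U_i^{\rm glob}=U\Big(\bar X_i(0,n),\ n,\ \log\frac{8r(n)^2}{\delta}\Big).
$$

The auditor also learns where to spend its error probability. The *lifetime* of an arm is the number of its recorded pulls between its opening and its elimination. When arm $i$ is opened, let $k_i$ be its current count, and let $A_i(n)$ be the number of already eliminated arms with lifetime at least $n$. At that moment we freeze the weights
$$
w_i(n)=\frac{nA_i(n)}{\sum_{n'\in\mathcal N}n'A_i(n')}\qquad(n\in\mathcal N),
$$
where $0/0=0$. For $n'=\langle N_i-k_i\rangle$, define
$$
U_i^{\rm loc}=U\Big(\bar X_i(k_i,k_i+n'),\ n',\ \log\frac4{\delta\,w_i(n')}\Big).
$$
We set $U_i^{\rm loc}=+\infty$ if $N_i=k_i$ or $w_i(n')=0$.

**Algorithm 1: Audited KL-UCB**

1. Pull each arm once, in the fixed order. Open the first two arms and set $y=-\infty$.
2. For epochs $j=0,1,2,\dots$:
   1. Choose an explorer pull of epoch $j-1$ uniformly at random, and let $B_j$ be its arm. The arm $B_0$ is arbitrary.
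   2. Perform $2^j$ rounds of the following steps.
      - *Explore.* Repeat $M^2$ times: pull an arm maximizing $U_i^{\rm exp}$ among all $K$ arms, including eliminated ones.
      - *Benchmark.* Pull $B_j$ exactly $M$ times.
      - *Audit.* If no open arm has $\min\{U_i^{\rm glob},U_i^{\rm loc}\}<y$, pull both open arms once. Otherwise eliminate one such arm. After an elimination, **stop and output** the remaining arm if only one is left, and open the next arm if not.
   3. Set $y$ to the average benchmark reward of epoch $j$ minus
   $$\omega_j=\sqrt{\frac{2V\log(8(j+1)^2/\delta)}{M2^j}} .$$

**Remark.** Elimination affects the final answer but does not restrict exploration. If the best arm is wrongly eliminated, the explorer can still find it and raise $y$. This ends the experiment instead of prolonging a contest between inferior arms.

## 5. Theoretical Analysis of Audited KL-UCB

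### 5.1 Main Results

**Theorem 3.** *For every $\eta\le1/10$, Algorithm 1 is $\delta$-PAC. On every instance $\mu\in J^K$,*
$$\mathbb E\,\tau\le C_\eta S,\tag{2}$$
$$\mathbb ER\le(1+C\eta)\,\Phi+C_\eta\,\mathrm I^*\ell(g),\tag{3}$$
$$\mathbb ER\le(1+C\eta)\,\mathrm I^*L+C\,\mathrm I^*\Big(D+\log\frac SH\Big)+C_\eta\Big(\mathrm I^*+\frac{\ell(g)}g\Big).\tag{4}$$

By Theorem 2, no single algorithm can compete with algorithms tailored to one instance. We therefore ask that a guarantee for an instance should also hold on all easier instances.

For unit-variance Gaussian arms and $\mu\in[0,1]^K$, let $\mathcal E(\mu)$ consist of the instances in $[0,2]^K$ whose sorted gaps are coordinatewise at least those of $\mu$. Define
$$R^*(\mu,\delta)=\inf_{\delta\text{-PAC algorithms}}\ \sup_{\lambda\in\mathcal E(\mu)}\mathbb E_\lambda R .$$
The algorithm in the infimum may depend on $\mu$.

**Theorem 4 (Instance-wise characterization).** *There are absolute constants $c,C$ such that*
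$$
c\,\mathrm I^*\big(L+D+\log(1+\mathrm{Ent})\big)\le R^*(\mu,\delta)\le C\,\mathrm I^*\Big(L+D+\log\frac SH\Big)+C\,\frac{\ell(g)}g .
$$
*Algorithm 1 with $\eta=1/10$ attains the upper bound for all $\mu$ simultaneously. In particular, whenever $\ell(g)/g^2\le H(L+\mathrm{Ent})$,*
$$
R^*(\mu,\delta)\asymp\mathrm I^*\Big(\log\frac1\delta+D+\log(1+\mathrm{Ent})\Big).
$$

The condition says that the two-armed term does not dominate $S$. Under it, Algorithm 1 is optimal up to constants for both regret and sample complexity.

We return to general families for the leading constant. For $A\ge1$, call a $\delta$-PAC algorithm *$A$-good* if its expected regret on every instance in $J^K$ is at most $\mathrm I^*[\log(e^e+K/(\delta g))]^A$, evaluated at that instance. Algorithm 1 is $A$-good for some $A$ depending only on $\eta$, $J$ and the family.

**Corollary 5 (Sharp constant).** *Let $\eta\le1/10$. If $\mu$ and all $\lambda^{i,\eta}$ lie in $J^K$, then every $A$-good algorithm satisfies*
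$$\mathbb E_\mu R\ge(1-4\delta-C\eta)\,\Phi-C_\eta A\,\mathrm I^*\ell(\delta g/K).$$

Together with (3), this identifies $\Phi$, including its constant, along any sequence of such problems with $\delta\to0$ and $\ell(g/K)=o(L+D)$.

**Corollary 6 (Worst case).** *Let $\mathcal M_K$ consist of the instances in $J^K$ with $g\ge|J|/(2K)$. As $\delta\to0$, uniformly in $K\ge2$,*
$$
\inf_{\delta\text{-PAC algorithms}}\ \sup_{\mu\in\mathcal M_K}\frac{\mathbb E_\mu R}{\mathrm I^*(\mu)}=(1+o(1))\log\Big(K+\frac1\delta\Big).
$$

### 5.2 Technical Challenges and Proof Outline

The first difficulty is that rare runs matter. Theorem 2 comes from runs in which the best arm is overlooked, so we cannot condition on valid confidence intervals.

Instead, we charge each underestimation of the best arm to the pulls already made by other arms. The factor $1+\eta$ in the explorer's index makes this charge integrable. Discarding the first $\lfloor\eta n\rfloor$ rewards makes the estimate independent of the rank. The resulting inequalities bound the expected cost by a small multiple of itself plus the desired terms.

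The second difficulty is to avoid paying an iterated logarithm for every arm. The auditor pays it for at most two arms at each grid point, and later arms use the lifetimes already observed. Since each arm's weights are frozen before its local test begins, correctness requires only a short union bound.

Finally, the explorer and the auditor share recorded rewards. Their costs therefore combine as a maximum in (3), which produces the single logarithm in $\Phi$. Appendix C proves Theorem 3, and Appendix D proves its consequences.

## 6. Discussion: Comparisons to Related Problems

**Cumulative regret minimization.** In both problems, pulls of arm $i$ buy evidence that it is not secretly the best, at a regret price of $\Delta_i/d_i$ per nat. A horizon $T$ requires about $\log T$ nats, and an error constraint requires $\log(1/\delta)$. Identification imposes both requirements because it creates its own horizon. Formula (1) shows that the same evidence meets both, so only the larger requirement is paid for.

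**Best arm identification with minimal samples.** For sample complexity, one algorithm matches the best tailored algorithm on every instance, up to constants and the two-armed term. For regret, Theorem 2 shows that a factor $\log K$ is lost at fixed $\delta$.

This is the largest possible loss. Lemma 7 gives $D\le\log(CK)$ and $S/H\le CL\ell(g)$. Moreover, $\log\ell(g)\le\log K+\ell(g)/K$ and $\mathrm I^*\le CK/g$. Hence (4) with $\eta=1/10$ implies
$$\mathbb ER\le C\,\mathrm I^*(L+\log K)+C\,\ell(g)/g .$$

**The asymptotic regime.** Yang, Tan and Jin proved that asymptotically optimal regret forces $\mathbb E\tau/L\to\infty$, and their algorithm has $\mathbb E\tau=o(L\log^2L)$. If $\eta$ tends to zero sufficiently slowly with $\delta$, Theorem 3 gives asymptotically optimal regret with $\mathbb E\tau/L$ diverging as slowly as desired. Their impossibility result is therefore tight. For any $\zeta>1$, a sufficiently small fixed $\eta$ gives regret at most $(\zeta+o(1))\mathrm I^*L$ with $O(L)$ samples.

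## 7. Conclusions and Future Work

At finite confidence, the regret of identification depends on the divergence between where regret is spent and where samples are spent. One algorithm pays this cost while remaining efficient in samples.

Two gaps remain. When the two-armed term dominates $S$, the bounds in Theorem 4 differ by iterated-logarithmic terms, and we do not determine their best form. In addition, the constants $C_\eta$ are large, so a practical algorithm with the same guarantees remains to be found.

## Appendix A. Auxiliary Results

### A.1 Known Results

If $v(u)$ denotes the variance at mean $u$, then $\mathrm{kl}(x,z)=\int_x^z(u-x)\,du/v(u)$. Thus $\mathrm{kl}(x,z)\ge(x-z)^2/(2V)$ everywhere. On $J$ we have $d_i\asymp\Delta_i^2$, and moving the arguments of $d_i$ within $J$ by at most $\eta\Delta_i$ changes it by a factor of at most $1+C\eta$.

Chernoff's bound states that an average $\bar X$ of $n$ rewards with mean $\mu$ satisfies
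$$\mathbb P\big(n\,\mathrm{kl}^+(\bar X,\mu)\ge x\big)\le e^{-x},$$
and similarly for upward deviations. We also use two earlier results.

*Change of measure* (Kaufmann, Cappé and Garivier, 2016, Lemma 1). Suppose $\lambda$ differs from $\mu$ only at arm $i$, and $E$ is determined at the stopping time. Then
$$\mathrm{kl}(\mu_i,\lambda_i)\,\mathbb E_\mu\tau_i\ge\mathrm{kl}_{\mathcal B}(\mathbb P_\mu(E),\mathbb P_\lambda(E)),$$
where $\mathrm{kl}_{\mathcal B}$ is the Bernoulli divergence. For $\delta$-PAC algorithms this implies
$$d_i\,\mathbb E_\mu\tau_i\ge L-\log2.4\ge\max\{1,L/2\}.\tag{5}$$

*Gap-entropy lower bound* (Aronow, Kallus and Lopatto, 2026, Theorem 1.1). For unit-variance Gaussian arms and $\mu\in[0,1]^K$, every $0.05$-PAC algorithm has expected sample complexity at least $cH(1+\mathrm{Ent})$, averaged over the relabelings of $\mu$.

### A.2 Other Technical Lemmas

The grid satisfies $N\le(1+\eta)\langle N\rangle$ and $r(n)\le1+2\eta^{-1}\log n$. Summing geometric series over $n\in\mathcal N$ gives
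$$
\sum_{n\le x}n\le\frac{3x}\eta,\quad\sum_{n\le x}\sqrt n\le\frac{C\sqrt x}\eta,\quad\sum_{n\ge x}\frac1n\le\frac3{\eta x},\quad\sum_nne^{-an}\le\frac3{\eta a}.\tag{6}
$$
Since $e^e+n\le(e^e+1/a)(1+an)$, for $a>0$ we also have
$$
\log\log(e^e+n)\le\ell(a)+\log(1+an)\le\ell(a)+\eta an+\log(1/\eta).\tag{7}
$$

For $i\in G_s$, put $z_i=\log(1/Q_s)$. Then $\sum_iz_i/d_i=H\,\mathrm{Ent}$.

**Lemma 7.** *For $\mu\in J^K$:*

*(a) $\mathrm I^*\max\{L,D\}\le\Phi\le\mathrm I^*(L+D+1)$, and $e^D\le\sum_ip_ix_i\le CK$.*

*(b) $\mathrm{Ent}\le C\ell(g)$, and $gH(1+\mathrm{Ent})\le5\,\mathrm I^*$.*

*(c) $\sum_ip_i\max\{L,z_i\}\le(1+2\eta)\Phi/\mathrm I^*+C_\eta$, and $\sum_ip_iz_i\le2D+C$.*

*Proof.* (a) The first inequality is immediate. The second follows from $\log(1/\delta+x)\le L+\log x+1/x$ and $\sum_ip_i/x_i=1$. Jensen's inequality gives $e^D\le\sum_ip_ix_i$. This sum equals $H(\mathrm I^*)^{-2}\sum_i\Delta_i^2/d_i$, which is at most $CK$ because $H\le C(\mathrm I^*)^2$.

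(b) There are at most $2+\log_2(|J|/g)$ nonempty groups, which proves the first claim. Let $s^*$ be the largest index of a nonempty group. Gibbs' inequality with weights $2^{s-s^*-1}$, $s\le s^*$, gives
$$\mathrm{Ent}\le\sum_iq_i\log(4\Delta_i/g)\le4\,\mathrm I^*/(gH).$$
Also, $gH\le\mathrm I^*$.

(c) Let $P_s=\sum_{i\in G_s}p_i$, and define $s_0$ by $2^{s_0}=H/\mathrm I^*$. For $i\in G_s$, we have $P_s\le2x_iQ_s$ and $|s-s_0|\le1+|\log_2x_i|$. Moreover, $\sum_ip_i|\log x_i|\le D+2/e$. Gibbs' inequality with weights proportional to $e^{-\eta|s-s_0|}$ yields
$$\sum_sP_s\log(1/P_s)\le2\eta D+\log(3/\eta)+1.$$
Combine this with $z_i\le\log x_i+\log(2/P_s)$ and part (a). For the second claim, take $\eta=1/10$. ∎

## Appendix B. Proofs of Theorems 1 and 2

**Lemma 8.** *For $\eta\le1/10$, every $\delta$-PAC algorithm satisfies $\mathbb P_\mu(\tau\ge\eta^2H/2)\ge1-4\delta-2\eta$.*

*Proof.* Fix $i>1$ and let $n=\lfloor\eta^2/d_i\rfloor$. The event that the algorithm outputs arm 1 with $\tau_i\le n$ depends on arm $i$ only through its first $n$ rewards. Its probability is at most $\delta$ when $\mu_i$ is raised above $\mu_1$.

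Apply Pinsker's inequality and let the raised mean decrease to $\mu_1$. This bounds the probability of the event under $\mu$ by $\delta+\eta$. Hence $\mathbb P_\mu(\tau_i\le\eta^2/d_i)\le2\delta+\eta$.

By Markov's inequality, the arms with $\tau_i\le\eta^2/d_i$ have total $q$-mass at least $1/2$ with probability at most $4\delta+2\eta$. Otherwise $\tau\ge\eta^2H/2$. ∎

**Lemma 9.** *Let $0<\eta\le1$ and $0<\varepsilon<\theta$. Suppose that $\mathbb P_\mu(\tau\ge h)\ge\theta$, and that the expected regret on $\lambda=\lambda^{i,\eta}$ is at most $B$, where $B\ge\mathrm I^*$. Then*
$$
\mathrm{kl}(\mu_i,\mu_1+\eta\Delta_i)\,\mathbb E_\mu\tau_i\ge(\theta-\varepsilon)\log^+\frac{\varepsilon\eta\Delta_ih}{2B}-\log2 .
$$

*Proof.* If $\mathbb E_\mu\tau_i\ge\varepsilon h/2$, the left side is at least $\varepsilon hd_i/2$. The claim then follows from $d_i\ge\Delta_i/B$.

Otherwise, Markov's inequality shows that $E=\{\tau-\tau_i\ge h/2\}$ has $\mathbb P_\mu(E)\ge\theta-\varepsilon$. Under $\lambda$, every arm other than $i$ has gap at least $\eta\Delta_i$, so $\mathbb P_\lambda(E)\le2B/(\eta\Delta_ih)$. Apply the change of measure and $\mathrm{kl}_{\mathcal B}(u,v)\ge u\log(1/v)-\log2$. ∎

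**Proof of Theorem 1.** By Lemma 8, we may apply Lemma 9 with $h=\eta^2H/2$, $\theta=1-4\delta-2\eta$ and $\varepsilon=\eta$. Since $\mathrm{kl}(\mu_i,\mu_1+\eta\Delta_i)\le(1+C\eta)d_i$, this gives
$$
d_i\,\mathbb E_\mu\tau_i\ge(1-4\delta-C\eta)\log^+x_i-\log\frac{8B}{\eta^4\mathrm I^*}.
$$
Combine this with (5), using $\log(1/\delta+x_i)\le\max\{L,\log^+x_i\}+\log2$. Multiply by $\Delta_i/d_i$ and sum. ∎

**Proof of Theorem 2.** (b) Randomly permute the labels before running the algorithm, and let $B$ be the larger of its expected regrets on $\mu$ and $\lambda$. On $\mu$ we have $\mathrm I^*\asymp K$ and $H\asymp K^{3/2}$, and (5) gives $B\ge\mathrm I^*$.

Lemma 8 gives $\mathbb P_\mu(\tau\ge H/200)\ge0.4$. Apply Lemma 9 to each arm of mean zero, with $\eta=1$ and $\varepsilon=0.2$. Summing yields
$$B/K\ge c\log(K^{3/2}/B)-C,$$
which forces $B=\Omega(K\log K)$.

(a) For $\lambda$, use (3). For $\mu$, put $g=K^{-3/4}$ and $y=(1-g)/2$. In trial $k=1,2,\dots$, set $\alpha=\delta2^{-k-2}$ and sample each arm afresh, tracking
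$$W_\theta=\theta\sum_{u\le n}(X_u-y)-n\theta^2/2.$$
Stop sampling the arm as soon as one of the following holds:

- $\max\{W_{-g/2},W_{-y}\}\ge\log(2/\alpha)$, in which case call it *low*;
- $W_{g/2}\ge\log(K/\alpha)$, in which case call it *high*.

If exactly one arm is high, output it. Otherwise start the next trial.

On any instance with best mean at least $y$, an error requires the best arm to be called low. On any other instance, it requires an arm with mean below $y$ to be called high. By Ville's inequality, a trial errs with probability at most $\alpha$.

On $\mu$, a trial succeeds with probability at least $1-2\alpha$. By Wald's identity, it takes $O(k/\Delta_i^2)$ expected pulls of arm $i>1$ and $O((k+\log K)/g^2)$ of arm 1. The expected regret is thus $O(K)$, and the expected length is $O(K^{3/2}\log K)$.

To ensure termination on all instances, interleave one pull of a $\delta/2$-PAC algorithm after every $K$ pulls, and return the first answer. On $\mu$ this adds $o(K)$ regret. ∎

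## Appendix C. Proof of Theorem 3

**Correctness.** Every benchmark arm has mean at most $\mu_1$. Thus $y$ ever exceeds $\mu_1$ with probability at most $\sum_j\delta/(8(j+1)^2)\le\delta/4$. Chernoff's bound likewise shows that $U_1^{\rm glob}$ ever falls below $\mu_1$ with probability at most $\delta/4$.

Conditionally on the history when arm 1 is opened, its weights are fixed and its later recorded rewards are i.i.d. So $U_1^{\rm loc}$ ever falls below $\mu_1$ with probability at most $\delta/4$. Outside these three events, arm 1 is never eliminated. Almost sure termination will follow from (2), since every instance lies in some $J^K$.

**Conventions.** Truncate the run after an arbitrary fixed number of rounds. The bounds below do not depend on that number, so monotone convergence removes the truncation. Unless a particular pull is being discussed, $N_i$ and $t$ denote final values.

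Let $T$ be the number of rounds, and put
$$N=\sum_{i>1}N_i,\qquad \bar R=\sum_{i>1}\Delta_iN_i,\qquad\Lambda=\log^+(t/H).$$
Each round contains an elimination or an audit pull of a suboptimal arm. There are at most $K-1$ eliminations, and exactly $K-1$ initial suboptimal pulls. Therefore
$$T\le N,\qquad t\le2M^2N,\qquad\tau\le3M^2N.\tag{8}$$

An explorer pull of arm $i>1$ is *bad* if $U_i^{\rm exp}<\mu_1-\eta\Delta_i$. An audit pull of that arm is bad if $y<\mu_1-\eta\Delta_i$. All its other recorded pulls are *good*. Let $F_i$ be its number of bad pulls.

Call a family of nonnegative random variables $(\rho_i)_{i>1}$ *negligible* if
$$
\mathbb E\sum_i\rho_i\le C_\eta\Big(H+\frac{\ell(g)}{g^2}\Big),\qquad
\mathbb E\sum_i\Delta_i\rho_i\le C_\eta\Big(\mathrm I^*+\frac{\ell(g)}g\Big).
$$
The symbol $\rho_i$ denotes such a family and may change from line to line. For example, $C_\eta(1+1/d_i)$ is negligible.

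### C.1 Good Pulls

**Lemma 10.** *Suppose some suboptimal arms are assigned distinct pairs $(m_i,n_i)\in\{1,2,\dots\}\times\mathcal N$ with $n_i\ge1/d_i$. For these arms,*
$$\frac1{d_i}\log^+\frac t{m_in_i}\le\frac{z_i+\Lambda}{d_i}+\rho_i .$$

*Proof.* For an assigned arm $i\in G_s$, put $e_i=\log^+(HQ_s/(m_in_i))$. The inequality holds with $\rho_i=e_i/d_i$, so it remains to show that this family is negligible.

We have $HQ_s\le C|G_s|4^s$ and $n_i\ge c4^s$. By (6), at most $Cx4^{-s}/\eta$ pairs satisfy $mn\le x$ and $n\ge c4^s$. Hence, for $u>0$, at most $C|G_s|e^{-u}/\eta$ arms in $G_s$ have $e_i\ge u$. Integrating gives $\sum_{i\in G_s}e_i\le C|G_s|/\eta$. Gaps within a group are comparable, and negligibility follows. ∎

**Lemma 11.** *For every $i>1$,*
$$N_i\le\frac{1+C\eta}{d_i}\big(\max\{L,z_i\}+\Lambda+C\ell(g)\big)+F_i+\rho_i,\tag{9}$$
$$N_i\le\frac{1+C\eta}{d_i}\big(L+2z_i+2\Lambda\big)+F_i+\rho_i.\tag{10}$$

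*Proof.* Let $\xi_i$ be the sum of all $n\in\mathcal N$ for which one of
$$\bar X_i(\lfloor\eta n\rfloor,n),\qquad\bar X_i(0,n),\qquad\bar X_i(k_i,k_i+n)$$
exceeds $\mu_i+\eta\Delta_i$. Here the reward sequence is continued indefinitely, and the third average is omitted if arm $i$ is never opened. Chernoff's bound and (6) give $\mathbb E\xi_i\le C_\eta/d_i$, so $(\xi_i)$ is negligible.

Put
$$d_i'=\frac{1-\eta}{1+\eta}\,\mathrm{kl}(\mu_i+\eta\Delta_i,\ \mu_1-\eta\Delta_i)\ge\frac{d_i}{1+C\eta}.$$
Suppose one of the three upper bounds of arm $i$, with threshold $\beta$, is at least $\mu_1-\eta\Delta_i$. Let $u$ be the count from which its grid point was computed. Either its average exceeds $\mu_i+\eta\Delta_i$, or $ud_i'\le\beta$. In both cases,
$$u\le2\xi_i+\beta/d_i'.\tag{11}$$

*The explorer.* Let $a_i$ be the count just after the last good explorer pull of arm $i$, or $1$ if there is none. The rank and grid point used at that pull form a pair that no other arm shares. If the grid point is below $1/d_i$, then $a_i\le2/d_i+1$. Otherwise (11) and Lemma 10 apply. In all cases,
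$$a_i\le(1+C\eta)(z_i+\Lambda)/d_i+\rho_i.\tag{12}$$

*The global test.* If arm $i$ has no good audit pull, then $N_i\le a_i+F_i$ and we are done. Otherwise let $c_i$ be its count just after its last good audit pull. Both audit bounds were at least $y\ge\mu_1-\eta\Delta_i$ just before that pull.

Apply (11) to $U_i^{\rm glob}$, and bound its threshold using (7) with $a=d_i'$. Absorbing the resulting term $2\eta u$ gives
$$c_i\le(1+C\eta)L/d_i+C_1\ell(\Delta_i)/d_i+\rho_i\tag{13}$$
for a constant $C_1$. Since $N_i\le\max\{a_i,c_i\}+F_i$, this proves (9).

*The local test.* The count $k_i$ is at most $a_i$ plus the number of bad pulls before the arm was opened. Hence
$$N_i\le a_i+(c_i-k_i)+F_i.\tag{14}$$
Let $n_i'$ be the local grid point at the last good audit pull. If it is undefined or below $1/d_i$, then $c_i-k_i\le2/d_i+1$, and (10) follows.

Otherwise let $m_i'$ be the position of $i$, in order of opening, among the arms with lifetime at least $n_i'$. For arms still open, use their lifetime so far. The pairs $(m_i',n_i')$ are distinct. When $i$ was opened, all but at most one of the previously opened arms had been eliminated, so $A_i(n_i')\ge m_i'-2$. There are three cases.

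1. Suppose $m_i'\ge3$. By (6), the denominator of $w_i$ is at most $3t/\eta$, so $w_i(n_i')\ge\eta m_i'n_i'/(9t)$. Inequality (11) and Lemma 10 give
$$c_i-k_i\le(1+C\eta)(L+z_i+\Lambda)/d_i+\rho_i.$$
Now use (12) and (14).

2. Suppose $m_i'\le2$ and $C_1\ell(\Delta_i)/d_i\le\eta n_i'$. Since $n_i'\le c_i$, inequality (13) gives $c_i\le(1+C\eta)L/d_i+\rho_i$. Use (12) and $N_i\le a_i+c_i+F_i$.

3. In the remaining case, $m_i'\le2$ and $n_i'\le C\ell(g)/(\eta\Delta_i^2)$. At most two such arms share a grid point. Summing over these arms with (6) gives
$$
\sum_in_i'\le C_\eta\frac{\ell(g)}{g^2},\qquad
\sum_i\Delta_in_i'\le C\sqrt{\frac{\ell(g)}\eta}\sum_i\sqrt{n_i'}\le C_\eta\frac{\ell(g)}g .
$$
Thus $c_i-k_i\le3n_i'$ is negligible, and we use (12) and (14).

This proves (10) in every case. ∎

### C.2 Bad Pulls

**Lemma 12.** *The bad pulls satisfy*
$$\mathbb E\sum_iF_i\le\tfrac14\mathbb EN+C\,\frac{L+\ell(g)}{g^2},\tag{15}$$
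$$\mathbb E\sum_i\Delta_iF_i\le2\eta\,\mathbb E\bar R+C\eta\Big(g\,\mathbb EN+\frac Lg\Big)+C_\eta\Big(\mathrm I^*+\frac{\ell(g)}g\Big).\tag{16}$$

*Proof.* We treat the explorer and the auditor separately.

*Bad explorer pulls.* For $n\in\mathcal N$ and $k=\lfloor\eta n\rfloor$, set
$$
E_n=(n-k)\,\mathrm{kl}^+(\bar X_1(k,n),\mu_1),\qquad
Y_n=\sqrt{E_n}\;e^{(E_n-b)/(1+\eta)}\,\mathbf 1\{E_n>b\}.
$$
By Chernoff's bound, $E_n$ is stochastically dominated by a unit exponential variable. With $\kappa=(1+\eta)/\eta$, Jensen's inequality gives
$$\mathbb EY_n\le e^{-b}\int_0^\infty\sqrt{b+u}\,e^{-u/\kappa}\,du\le e^{-b}\kappa\sqrt{b+\kappa}\le\eta^{13}.$$

Let $\tilde m_n=m_1(k)$ if arm 1 reaches $k$ recorded pulls during the run, and let $\tilde m_n=0$ otherwise. This variable is determined before any recorded reward of arm 1 numbered above $k$ is drawn. It is therefore independent of $Y_n$.

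Also, $\tilde m_n\le\sum_{j=1}^K\mathbf 1\{n\le2N_j/\eta\}$. By (6),
$$
\sum_n\tilde m_nn\le6\eta^{-2}t,\qquad
\sum_n\tilde m_n\sqrt n\le C\eta^{-3/2}\sum_{j=1}^K\sqrt{N_j}.\tag{17}
$$

Consider a bad explorer pull of arm $i$, made while the grid point of arm 1 is $n$. Then $U_1^{\rm exp}\le U_i^{\rm exp}<\mu_1-\eta\Delta_i$, so $E_n$ exceeds the threshold in $U_1^{\rm exp}$. Thus $E_n>b$, and the current total count is at most $\tilde m_nn\,e^{(E_n-b)/(1+\eta)}$. The same expression therefore bounds the number of such pulls.

Each such pull also satisfies
$$\eta\Delta_i\le\mu_1-\bar X_1(k,n)\le2\sqrt{VE_n/n}.$$
So there are at most $\sum_n\tilde m_nnY_n$ bad explorer pulls, and their regret is at most $C\eta^{-1}\sum_n\tilde m_n\sqrt n\,Y_n$.

By independence, (17) and (8), their expected number is at most $6\eta^{11}\mathbb Et\le\mathbb EN/8$. Their expected regret is at most
$$
C\eta^{10}\,\mathbb E\sum_{j=1}^K\sqrt{N_j}\le\eta\,\mathbb E\bar R+C\eta g\,\mathbb EN+C\,\mathrm I^* .
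$$
For $j>1$ we used $\sqrt{N_j}\le a\Delta_jN_j+1/(a\Delta_j)$ with a small constant $a$. For the best arm we used $\sqrt{N_1}\le2M(gN+1/g)$.

*Bad audit pulls.* Let $\varphi\ge0$ be any function of the arms. The choice of $B_j$ implies
$$
\mathbb E\sum_{j:\,2^j\le T}2^j\varphi(B_j)\le\max_i\varphi(i)+\frac2{M^2}\,\mathbb E\sum_i\varphi(i)N_i.\tag{18}
$$
Write the value of $y$ computed from epoch $j$ as $\mu_{B_j}-Z_j$. If the run ends during that epoch, complete its benchmark rewards virtually. Given the history and $B_j$ at the start of the epoch, $Z_j-\omega_j$ is centred and sub-Gaussian with variance proxy $V/(M2^j)$.

Epoch $j+1$ has at most $4\cdot2^j$ audit pulls. A bad one on arm $i$ requires $\eta\Delta_i<\Delta_{B_j}+Z_j$. The number of bad audit pulls is therefore at most
$$2+4\sum_{j:\,2^j\le T}2^j\big(\mathbf 1\{B_j\ne1\}+\mathbf 1\{Z_j>\eta g\}\big).$$

Since $M\eta^2\ge1$, we have $\omega_j\le\eta g/2$ once $2^j\ge C(L+\ell(g))/g^2$. From then on, the conditional probability that $Z_j>\eta g$ is at most $e^{-2^jg^2/(8V)}$. Together with (18), this bounds the expected number of bad audit pulls by
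$$8\,\mathbb EN/M^2+C(L+\ell(g))/g^2.$$
Adding the explorer's contribution proves (15).

The regret of the bad audit pulls is at most
$$C+\frac4\eta\sum_{j:\,2^j\le T}2^j(\Delta_{B_j}+Z_j^+).$$
By (18), the gap terms contribute at most $C_\eta+\eta\,\mathbb E\bar R$ in expectation. The conditional mean of $Z_j^+$ is at most $C\omega_j$. Since $\sqrt M\ge\eta^{-2}$, the other terms contribute at most
$$
C\eta\,\mathbb E\sqrt{T\big(L+\log\log(e^e+T)\big)}\le C\eta\Big(g\,\mathbb ET+\frac Lg\Big)+C_\eta\frac{\ell(g)}g .
$$
Here we used $\sqrt{Tx}\le gT+x/g$ and (7) with $a=g^2$. Since $T\le N$, adding the explorer's contribution proves (16). ∎

### C.3 Sample Complexity and Regret

**Sample complexity.** Sum (10) over the suboptimal arms. By (8),
$$CH\Lambda\le CH\log^+(2M^2N/H)\le N/4+C_\eta H.$$
Use (15) and absorb $\mathbb EN/2$ into the left side. This gives
$$\mathbb EN\le CH(L+\mathrm{Ent})+C_\eta\big(H+\ell(g)/g^2\big).\tag{19}$$
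Together with (8), this proves (2).

**Cumulative regret.** By (19) and Lemma 7(b),
$$g\,\mathbb EN\le C\,\mathrm I^*L+C_\eta\big(\mathrm I^*+\ell(g)/g\big).$$
Also, $1/g\le C\,\mathrm I^*$. Thus (16) becomes
$$\mathbb E\sum_i\Delta_iF_i\le2\eta\,\mathbb E\bar R+C\eta\,\mathrm I^*L+C_\eta\big(\mathrm I^*+\ell(g)/g\big).\tag{20}$$

Jensen's inequality and (2) give $\mathbb E\Lambda\le\log(S/H)+C_\eta$. By (18), the benchmark pulls add at most $CM+2\,\mathbb E\bar R/M$ to the expected regret. Hence $\mathbb ER\le(1+\eta)\mathbb E\bar R+C_\eta\mathrm I^*$.

To obtain (4), multiply (10) by $\Delta_i$ and sum. Apply Lemma 7(c) and (20), and absorb $2\eta\,\mathbb E\bar R$.

To obtain (3), do the same with (9). In this case also use $\mathrm I^*L\le\Phi$ and
$$\log(S/H)\le\log(L+C\ell(g))\le\eta L+C_\eta\ell(g),$$
which follows from Lemma 7(b). ∎

## Appendix D. Proofs of Theorem 4 and the Corollaries

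**Proof of Theorem 4.** *Lower bound.* The class $\mathcal E(\mu)$ is invariant under relabeling, so we may assume the algorithm begins with a random permutation. Let $B$ be its largest expected regret on this class. By (5), $B\ge\mathrm I^*\max\{1,L/2\}$.

Let $h$ be an integer median of $\tau$ under $\mu$. We claim that $h\ge cH(1+\mathrm{Ent})$. To see this, build a new algorithm by the usual amplification argument. In stage $k$, run $100k$ independent copies of the original algorithm, each cut off after $h$ pulls. Stop if some arm is returned by at least a quarter of the copies, and output such an arm.

On any instance, a copy returns a wrong arm with probability at most $0.1$. On each relabeling of $\mu$, it returns the best arm with probability at least $0.4$. By Hoeffding's inequality, stage $k$ errs with probability at most $e^{-4.5k}$. On relabelings of $\mu$, it fails to stop with probability at most $e^{-4.5k}$.

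Interleave this procedure with any $0.02$-PAC algorithm. The result is $0.05$-PAC and takes at most $Ch$ expected pulls on every relabeling of $\mu$. The gap-entropy lower bound proves the claim.

Each $\lambda^{i,1}$ belongs to $\mathcal E(\mu)$, because arm 1 acquires gap $\Delta_i$ and the gaps of the arms other than $1$ and $i$ increase. Lemma 9 with $\eta=1$, $\theta=1/2$ and $\varepsilon=1/4$ gives
$$4d_i\,\mathbb E_\mu\tau_i\ge\frac14\log\frac{c\,x_i(1+\mathrm{Ent})\,\mathrm I^*}B-\log2 .$$
Averaging with weights $p_i$ yields
$$16B/\mathrm I^*+\log(B/\mathrm I^*)+C\ge D+\log(1+\mathrm{Ent}).$$
Since $B/\mathrm I^*\ge\max\{1,L/2\}$, the lower bound follows.

*Upper bound.* Let $\lambda\in\mathcal E(\mu)$, mark its parameters with primes, and match the arms so that $\Delta_i'\ge\Delta_i$. We first show that $S'\le CS$.

Define a probability distribution on $\mathbb Z$ by $v_u=\sum_{s\ge u}2^{u-s-1}Q_s$. If arm $i$ moves from group $s$ to group $u\le s$, then
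$$4^u\log(1/v_u)\le4^u\big(z_i+(s-u+1)\log2\big)\le4^s(z_i+1).$$
Gibbs' inequality now gives $H'\,\mathrm{Ent}'\le CH(1+\mathrm{Ent})$. The other terms of $S$ decrease when the gaps increase, so $S'\le CS$.

For $a>0$, the function $x\mapsto x^{-1}\log(1+ax)$ is decreasing. Also, $\mathrm I^{*\prime}\log(\mathrm I^*/\mathrm I^{*\prime})\le\mathrm I^*$. Therefore
$$
\begin{aligned}
\mathrm I^{*\prime}\Big(D'+\log\frac{S'}{H'}\Big)&=\sum_i\frac2{\Delta_i'}\log\frac{\Delta_i'S'}{\mathrm I^{*\prime}}\\
&\le\mathrm I^*+\sum_i\frac2{\Delta_i}\log\Big(1+\frac{C\Delta_iS}{\mathrm I^*}\Big)\le\mathrm I^*\Big(D+\log\frac SH+C\Big).
\end{aligned}
$$
Applying (4) to $\lambda$, with $J=[0,2]$, proves the upper bound.

Finally, suppose $\ell(g)/g^2\le H(L+\mathrm{Ent})$. Then $S/H\le2L(1+\mathrm{Ent})$, and Lemma 7(b) gives $\ell(g)/g\le5\,\mathrm I^*L$. The two bounds therefore have the same order. ∎

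**Proof of Corollary 5.** After exchanging labels $1$ and $i$, every gap of $\lambda^{i,\eta}$ is at least $\eta$ times the corresponding gap of $\mu$. Apply Theorem 1 with
$$B=\frac C\eta\,\mathrm I^*\Big[\log\Big(e^e+\frac K{\delta\eta g}\Big)\Big]^A,$$
and note that $\log(B/\mathrm I^*)\le C_\eta A\,\ell(\delta g/K)$. ∎

**Proof of Corollary 6.** By Jensen's inequality and Lemma 7(a), $\Phi\le\mathrm I^*\log(1/\delta+CK)$. On $\mathcal M_K$ we have $\ell(g)\le C\ell(1/K)$. The upper bound follows from (3) by letting $\delta\to0$ and then $\eta\to0$.

If $K\le1/\delta$, the lower bound follows from (5). Otherwise fix $\eta$, and take $\delta$ small enough that $\eta K\ge1$. Place $\mu_1$ at the midpoint of $J$. Give one arm the gap $|J|/(2\eta K)$, and give the other $K-2$ arms the gap $|J|/2$.

These $K-2$ arms have total $p$-mass at least $1-C\eta$, and each has $x_i\ge c\eta^2K$. Hence
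$$\Phi/\mathrm I^*\ge(1-C\eta)\log K-C_\eta .$$
The instance $\mu$ and all $\lambda^{i,\eta}$ belong to $\mathcal M_K$, and $\mathrm I^*(\lambda^{i,\eta})\le C\,\mathrm I^*/\eta$.

If an algorithm has worst-case ratio at most $\log K$, Theorem 1 applies with $B=C\eta^{-1}\mathrm I^*\log K$. Its ratio on $\mu$ is then at least
$$(1-4\delta-C\eta)\log K-\log\log K-C_\eta.$$
Since $\log(K+1/\delta)\le\log(2K)$ in this case, letting $\delta\to0$ and then $\eta\to0$ completes the proof. ∎
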